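\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sm}{\mathsf m}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
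\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Loss of memory and flat minima for momentum SGD]{Loss of memory and selection of flat minima for continuous-time momentum stochastic gradient descent with small friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which minimum is found by the diffusion model of momentum stochastic gradient descent (MSGD) in the overparametrized setting. The objective is smooth and satisfies a Polyak-\L ojasiewicz inequality on a bounded component of a sublevel set, so that its minima there form a compact manifold, of any codimension. The noise covariance is bounded above and below by multiples of the objective. We fix the effective learning rate in the known range of exponential convergence and let the constant friction tend to zero. We prove that the law of the limit point, conditioned on not escaping, becomes independent of the initial condition in total variation. If the resonances of the Hessian form a null set and the effective learning rate is small, the process spends most of its final phase near Pareto critical points of the Hessian spectrum. If, moreover, the eigenvalues have constant multiplicities and a strict saddle condition holds, then the limit point concentrates on local minimizers of weighted sums of square roots of the eigenvalues, as first the friction and then the effective learning rate tend to zero. The diffusion model of plain SGD with the same effective learning rate neither forgets its initial condition nor avoids sharp minima.
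\end{abstract}

\maketitle

\section{Introduction}

An overparametrized model fits its training data in many ways, and the zeros of the risk $f:\R^d\to[0,\infty)$ typically form a manifold. A training algorithm therefore decides two things: how fast the risk decays, and which zero is returned. Flat minima are widely expected to be the better ones. This article is about the influence of momentum on the second decision.

Gess and Kassing \cite{GK} analyzed the MSGD scheme
\[
X_{n+1}=X_n+\gamma V_{n+1},\qquad V_{n+1}=(1-\gamma\mu)V_n-\gamma\nabla f(X_n)+\gamma D_{n+1},
\]
with friction $\mu>0$ and martingale noise whose variance is at most a multiple of $f(X_n)$. This is the heavy ball method with learning rate $\gamma^2$ and momentum parameter $\beta=1-\gamma\mu$. Its \emph{effective learning rate}, the step-size of the SGD scheme with which it should be compared, is $\eta=\gamma^2/(1-\beta)=\gamma/\mu$. We work with its diffusion model \cite{GK,LTE},
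\begin{equation}\label{eq:SDE}
dX_t=V_t\,dt,\qquad dV_t=-(\mu V_t+\nabla f(X_t))\,dt+\sqrt{\eta\mu}\,\Sigma(X_t)\,dW_t .
\end{equation}
Since $1-\beta=\eta\mu^2$, the limit $\mu\to0$ at fixed $\eta$ increases the momentum and leaves the effective learning rate unchanged. We assume the following throughout.

\begin{enumerate}
\item[(A1)] The function $f\ge0$ is smooth and $\nabla f$ is $C_L$-Lipschitz. There are $h,L>0$ and a bounded connected component $\cD$ of $\{f<h\}$ on which the Polyak-\L ojasiewicz (PL) inequality $|\nabla f|^2\ge2Lf$ holds.
\item[(A2)] The map $\Sigma:\R^d\to\R^{d\times d'}$ is Lipschitz and $a=\Sigma\Sigma^\dagger$ is smooth. There are $\sigma_0,\sigma>0$ with $a\succeq\sigma_0f\,\mathrm{Id}$ and $\tr a\le\sigma f$ on $\cD$.
\end{enumerate}

Then $\cM=\{x\in\cD:f(x)=0\}$ is a compact connected manifold. We denote its dimension by $k$ and its codimension by $m$, and exclude the trivial case $k=0$. Set
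\[
H(x,v)=f(x)+\tfrac12|v|^2,\qquad \cO=\{(x,v):x\in\cD,\ 0<H(x,v)<h\},
\]
and let $T$ be the first time at which $H(X_t,V_t)=h$. The friction condition of \cite[Theorem~4.1]{GK} reads
\begin{equation}\label{eq:eta}
\eta<\frac{4L}{C_L\sigma}.
\end{equation}
Under \eqref{eq:eta} and on $\{T=\infty\}$, the risk decays exponentially and $X_t$ converges to a point $X_\infty\in\cM$. For an initial condition $\xi\in\cO$, let $\nu^{\mu,\eta}_\xi$ be the law of $X_\infty$ given $\{T=\infty\}$. The probability of this event stays bounded away from zero as $\mu\to0$, and it tends to one if afterwards $\eta\to0$ (Lemma~\ref{lem:Lyap}).

Our first result needs no further assumption.

\begin{theorem}[See Theorem~\ref{thm:memory}]\label{thm:intro1}
If $\eta>0$ satisfies \eqref{eq:eta}, then for all $\xi,\xi'\in\cO$
\[
\lim_{\mu\to0}\|\nu^{\mu,\eta}_\xi-\nu^{\mu,\eta}_{\xi'}\|_{\mathrm{TV}}=0 .
\]
\end{theorem}

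Thus the initialization within $\cO$ asymptotically has no influence on the minimum that is returned, although the noise dies out exponentially fast.

The second result describes this minimum. We call the square roots of the positive eigenvalues of $\Hess f(y)$ the \emph{frequencies} at $y\in\cM$.

\begin{theorem}[See Theorems~\ref{thm:occupation} and~\ref{thm:limit}]\label{thm:intro2}
Let $\xi\in\cO$ and $\rho>0$. Assume that at almost every point of $\cM$ no frequency is a sum of two frequencies.
\begin{enumerate}
\item[(i)] Let $\cP\subset\cM$ consist of the points at which no tangent direction decreases all frequencies to first order. Consider the expected time spent with $\mu^2\le H\le R\mu^2$. As $\mu\to0$ and then $R\to\infty$, the fraction of it spent at distance at least $\rho$ from $\cP$ is $O(\eta)$ for small $\eta$.
\item[(ii)] Assume in addition that the distinct frequencies $\omega_1,\dots,\omega_l$ have constant multiplicities and satisfy the strict saddle condition \textup{(S)} of Section~\ref{sec:flat}. Let $\cP_*$ be the set of all local minimizers on $\cM$ of the functions $\sum_i\iota_i\omega_i$ with weights $\iota_i>0$. Then
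\[
\lim_{\eta\to0}\,\limsup_{\mu\to0}\ \nu^{\mu,\eta}_\xi\bigl(\dist(\cdot,\cP_*)\ge\rho\bigr)=0 .
\]
\end{enumerate}
\end{theorem}

Near a point of $\cP_*$ one cannot lower an eigenvalue of the Hessian without raising another. In codimension one, $\cP_*$ is the set of local minimizers of the sharpness $\|\Hess f\|$ on $\cM$, and the hypotheses hold whenever the sharpness is a Morse function. The diffusion model of SGD, in contrast, stays close to any minimum near which it is started (Remark~\ref{rem:SGD}).

The mechanism behind Theorem~\ref{thm:intro2} is as follows. The process oscillates quickly across $\cM$, and the actions $I_i$ of these oscillations exert the force $-\sum_iI_i\nabla\omega_i$ along $\cM$. Friction damps the actions at rate $\mu$, but the kinetic energy along $\cM$ at rate $2\mu$. Relative to the size of the force, the motion along $\cM$ therefore comes to rest.

We can justify this picture only at energies of order $\mu^2$. Before it gets there, the process crosses an unbounded number of energy scales, on which resonances may change the actions and the Hamiltonian flow may be chaotic. One has to exclude that it arrives with almost no transverse oscillation, or on a resonance, or on the stable manifold of a saddle. We do so by an $L^2$-bound for the occupation density that is uniform over all these scales (Theorem~\ref{thm:density}). The same bound is the basis of Theorem~\ref{thm:intro1}.

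All results concern the diffusion \eqref{eq:SDE}. We do not treat the discrete scheme, non-compact $\cM$, or noise that violates the lower bound in (A2), and we obtain no rate in $\mu$.

\textbf{Overview of the literature:}
Convergence rates under the PL-inequality are studied in \cite{GK,KW,KK}. Concerning the limit, \cite[Corollary~4.4]{GK} shows that for fixed friction the process stays near a minimum if it starts sufficiently close to it with small velocity. Wojtowytsch \cite{Woj} considered the SGD diffusion with isotropic noise proportional to $f$. He found a preference for flat minima in its invariant distribution just above a critical noise level, and expects the terminal distribution to depend on the initial condition below that level.

Noise that does not vanish on $\cM$, such as label noise, produces a slow drift towards flat minima \cite{DML,LWA}. Momentum was added to this setting in \cite{CCG,WMW}. The conclusion of \cite{WMW} is that SGD and MSGD behave alike at small effective learning rates, in a range of momentum parameters that corresponds to large friction. Other known effects of momentum come from the discretization, through modified losses \cite{GLZW} or stability constraints \cite{BLP,AAW}. Papazov, Pesme and Flammarion \cite{PPF} describe the limit of the heavy ball flow for diagonal linear networks by a path-dependent quantity and prove a benefit for large friction. To our knowledge, neither loss of memory nor a selection principle has been published for \eqref{eq:SDE}.

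Several ideas in the proofs come from other areas. The potential $\sum_iI_i\omega_i$ is classical for conservative systems with a strong constraining force \cite{RU,Tak,Bor}. Disregarding resonances by absolute continuity goes back to Anosov and Kasuga, see \cite{LM}. Velocity averaging and logarithmic transforms are standard in the De Giorgi-Nash-Moser theory of kinetic equations \cite{GIMV,GI}, and Bedrossian and Liss \cite{BL} proved hypoelliptic estimates that are uniform for weak damping and weak additive noise. In our problem the noise vanishes on $\cM$, and the estimates must also be uniform as the energy shells collapse onto $\cM$. The barrier in Lemma~\ref{lem:weights} is of the type used for controlled martingales in \cite{AZ}.

\textbf{Organization of the paper:}
Section~\ref{sec:landscape} discusses the assumptions and collects Lyapunov estimates. Section~\ref{sec:density} contains the density bound. Theorem~\ref{thm:intro1} is proved in Section~\ref{sec:memory}, and Theorem~\ref{thm:intro2} in Section~\ref{sec:flat}.

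\textbf{Notation:}
We fix $\eta_0<4L/(C_L\sigma)$ and take $0<\eta\le\eta_0$. Positive constants $c,C,N$ may change from line to line. They do not depend on $\mu$ or on the scale $\eps$, and they depend on $\eta$ only in Section~\ref{sec:memory}. We write $A\asymp B$ if $cB\le A\le CB$. Sets defined by conditions on $H$ are subsets of $\cD\times\R^d$. A cutoff is a smooth function with values in $[0,1]$. The norm $\|\cdot\|_{\mathrm{TV}}$ is dual to the supremum norm.

\section{Loss landscape and noise near a manifold of minima}\label{sec:landscape}

By the PL-inequality, the gradient flow converges uniformly on $\cD$ to a retraction onto $\cM$. Hence the compact set $\cM$ is non-empty and connected. By \cite{RB}, the minima of a smooth function satisfying a PL-inequality form a smooth submanifold whose tangent space is the kernel of the Hessian. In particular $f\asymp\dist(\cdot,\cM)^2$ on $\cD$.

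Let $\pi$ be the nearest point projection onto $\cM$, defined near $\cM$. With $y=\pi(x)$ we have $\nabla f(x)=\Hess f(y)(x-y)+O(f(x))$, and $D\pi(x)$ vanishes on the normal space at $y$. Therefore
\begin{equation}\label{eq:tangent}
D\pi\,\nabla f=O(f),\qquad\langle Z\circ\pi,\nabla f\rangle=O(f)
\end{equation}
for every smooth tangent field $Z$ on $\cM$. We use the shells and normalized measures
\[
S_\eps=\{\eps^2\le H\le4\eps^2\},\qquad d\lambda_\eps=\eps^{-d-m}\,dx\,dv .
\]
For small $\eps$ we have $\lambda_\eps(S_\eps)\asymp1$.

For an empirical risk $f=\frac1{2m}\sum_{i=1}^mr_i^2$ with smooth residuals $r_i$, Sard's theorem shows that $0$ is a regular value of $(r_1,\dots,r_m)$ for almost all labels. Then (A1) holds around every compact component of $\{f=0\}$, after changing $f$ away from that component. The covariance of a sampled gradient satisfies the upper bound in (A2), see \cite[Section~2]{GK}, but in general not the lower one. Both hold if an independent Gaussian vector with covariance $\sigma_0f\,\mathrm{Id}$ is added, for any $\sigma_0>0$. They also hold for the model $\Sigma=\sqrt f\,\mathrm{Id}$ of \cite{Woj}.

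\begin{remark}\label{rem:SGD}
The SGD diffusion with the same effective learning rate is $d\hat X_t=-\nabla f(\hat X_t)\,dt+\sqrt\eta\,\Sigma(\hat X_t)\,dW_t$. Start it at $x$ and let $\hat T$ be its exit time from $\cD$. It\^o's formula gives $\E[\1_{\{t<\hat T\}}f(\hat X_t)]\le e^{-ct}f(x)$ with $c=2L-\eta_0C_L\sigma/2$. Since $|\nabla f|^2\le2C_Lf$, Doob's inequality yields
\[
\E\Bigl[\sup_{t<\hat T}|\hat X_t-x|\Bigr]\le C\sqrt{f(x)},
\]
uniformly in $\eta\le\eta_0$. So SGD started close to any point of $\cM$, however sharp, ends close to that point with high probability.
\end{remark}

To work with smooth densities we use a \emph{regularized process}. Given $h_-\in(0,h)$ and $0<\delta\le\mu h_-$, we add $\sqrt{\eta\mu\delta}\,dW'_t$ to the equation for $V$, where $W'$ is an independent $d$-dimensional Brownian motion. We stop at the exit time $T'$ from $\{h_-<H<h\}$. The original process corresponds to $\delta=h_-=0$. In both cases the generator is
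\[
\cL=\cL_0+\tfrac{\eta\mu}2\,a_\delta:\nabla_v^2,\qquad\cL_0=\cA-\mu\,v\cdot\nabla_v,\qquad\cA=v\cdot\nabla_x-\nabla f\cdot\nabla_v,
\]
where $a_\delta=a+\delta\,\mathrm{Id}\asymp(f+\delta)\,\mathrm{Id}$. Note that $\cA H=0$ and that the flow of $\cA$ preserves volume.

\begin{lemma}\label{lem:Lyap}
For small $\mu$, the original and the regularized processes started at $\xi$ have the following properties.
\begin{enumerate}
\item[(i)] The probability of exiting at level $h$ is at most $(1+C\mu)H(\xi)/h$. Its upper limit as $\mu\to0$ is also at most $C\eta/(h-H(\xi))^2$.
\item[(ii)] $\E\int_0^{T'}|V_t|\,dt\le C\sqrt{H(\xi)}/\mu$.
\item[(iii)] $\mu\,\E\int_0^{T'}\1_{S_\eps}(X_t,V_t)\,dt\le C$ for all $\eps>0$.
\item[(iv)] For $\theta>0$, the probability that $H$ leaves $(H(\xi)/2,2H(\xi))$ by time $T'\wedge(\theta/\mu)$ is at most $C\theta$.
\end{enumerate}
For the original process, $H$ never vanishes, and on $\{T=\infty\}$ we have $H(X_t,V_t)\to0$ and $X_t\to X_\infty\in\cM$ almost surely.
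\end{lemma}

\begin{proof}
We use a Lyapunov function of the form considered in \cite{GK}. Choose $\kappa$ with $\eta_0\sigma/(4L)<\kappa<1/C_L$ and put $E=H+\kappa\mu\langle\nabla f,v\rangle$. Then $|E-H|\le C\mu H$ and, as $\delta\le\mu H$,
\[
\mu^{-1}\cL E\le-(1-\kappa C_L)|v|^2-(2\kappa L-\eta\sigma/2)f+C\mu H\le-cE .
\]
Thus $E$ is a supermartingale up to $T'$, and $\E[\1_{\{t<T'\}}H(X_t,V_t)]\le Ce^{-c\mu t}H(\xi)$. This gives (ii) and the first part of (i). The martingale part of $E$ has variance at most $C\eta\mu\,\E\int_0^{T'}H^2dt\le C\eta$, which gives the second part. For (iii), apply the exponential bound from the first entrance into $S_\eps$ on.

The drift and the rate of quadratic variation of $\log H$ are bounded by $C\mu$. This proves (iv) and shows that $H$ never vanishes. The last assertion follows from supermartingale convergence, the exponential bound and (ii).
\end{proof}

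\section{The occupation density of momentum stochastic gradient descent}\label{sec:density}

Fix $h_0\in(0,h)$ and an arbitrary initial law on $\{h_0\le H<h\}$. Define the occupation measure
\[
G(A)=\mu\,\E\int_0^{T'}\1_A(X_t,V_t)\,dt .
\]
We use the same letter for its density. By Lemma~\ref{lem:Lyap}, $G(S_\eps)\le C$. The main result of this section says that this mass is spread over the shell, uniformly for $\eps\ge\mu$.

\begin{theorem}\label{thm:density}
There are $C,N,\eps_0,\mu_0>0$, depending on $h_0$ but not on the initial law or the regularization, with the following property. If $\mu\le\mu_0$ and $2\sqrt{h_-}<\eps\le\eps_0$, then $G$ has a density on $S_\eps$ and
\[
\int_{S_\eps}G^2\,dx\,dv\le C\Bigl(\frac{1+\mu/\eps}{\eta}\Bigr)^N\eps^{-d-m}.
\]
\end{theorem}

Until the last step of the proof we assume $\delta>0$. On $\{h_-<H<h_0\}$, Dynkin's formula gives $\cL^*G=0$, that is,
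\begin{equation}\label{eq:FP}
\cA G=\mu\bigl(\dv_v(vG)+\tfrac\eta2\,a_\delta:\nabla_v^2G\bigr).
\end{equation}
By H\"ormander's theorem \cite{Hor}, $G$ is smooth there. Write $\Gamma(g)=\langle\nabla_vg,a_\delta\nabla_vg\rangle$. For smooth $\Theta:[0,\infty)\to\R$ and a test function $\Psi$ on this region, the chain rule gives
\begin{equation}\label{eq:renorm}
\frac\eta2\int\Psi\,\Theta''(G)\,\Gamma(G)=\int\Theta(G)\,\mu^{-1}\cL\Psi+d\int\bigl(G\,\Theta'(G)-\Theta(G)\bigr)\Psi .
\end{equation}
In particular,
\begin{equation}\label{eq:energy}
\eta\int\Psi\,\Gamma(G)=\int G^2\bigl(\mu^{-1}\cL\Psi+d\,\Psi\bigr).
\end{equation}

\subsection{Velocity averaging on two scales}
We use the averaging lemma of DiPerna and Lions \cite{DL,DLM}. In any dimension, if $g,g_\alpha\in L^2$ satisfy $v\cdot\nabla_xg=\sum_{|\alpha|\le2}\partial_v^\alpha g_\alpha$ and $\phi\in C_c^\infty$, then
\begin{equation}\label{eq:VA}
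\Bigl\|\int g(\cdot,v)\phi(v)\,dv\Bigr\|_{H^{1/6}}\le C_\phi\Bigl(\|g\|_{L^2}+\sum_\alpha\|g_\alpha\|_{L^2}\Bigr).
\end{equation}
At energy $\eps^2$, the process moves across $\cM$ in time $1$ and along $\cM$ in time $1/\eps$. We apply \eqref{eq:VA} once for each of these motions.

\begin{lemma}\label{lem:twoscale}
Let $\eps\le2\sqrt h$. Let $g,g_\alpha\in L^2$ be compactly supported in $\{H\le4\eps^2\}$ and satisfy
\[
\cA g=\eps\sum_{|\alpha|\le2}(\eps\partial_v)^\alpha g_\alpha .
\]
Put $\cN=\|g\|_{L^2(\lambda_\eps)}+\sum_\alpha\|g_\alpha\|_{L^2(\lambda_\eps)}$ and $n(x)=\eps^{-d}\int g(x,v)\,dv$.
\begin{enumerate}
\item[(i)] For small $\eps$, the image of $g\lambda_\eps$ under $(x,v)\mapsto\pi(x)$ has a density $\bar n$ with $\|\bar n\|_{H^{1/6}(\cM)}\le C\cN$.
\item[(ii)] If $g\ge0$, then $\|n\|_{L^2(\eps^{-m}dx)}\le s\cN+Cs^{-N}\|g\|_{L^1(\lambda_\eps)}$ for all $s\in(0,1)$.
\end{enumerate}
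\end{lemma}

\begin{proof}
(i): Let $Y(x)\in\R^k$ be the coordinates of $\pi(x)$ in a chart, and put $w=\eps^{-1}DY(x)v$. On $\{H\le4\eps^2\}$, \eqref{eq:tangent} gives
\[
\cA Y=\eps w,\qquad\cA w=\eps^{-1}\bigl(D^2Y[v,v]-DY\,\nabla f\bigr)=O(\eps).
\]
On functions of $(Y,w)$, each $\eps\partial_{v_i}$ acts as a combination of $w$-derivatives with bounded coefficients that depend only on $x$. Testing the equation with such functions shows that the image $\bar g$ of $g\lambda_\eps$ under $(Y,w)$ solves
\[
w\cdot\nabla_Y\bar g=\sum_{|\alpha|\le2}\partial_w^\alpha\bar g_\alpha ,
\]
where the $\bar g_\alpha$ are sums of images of bounded multiples of $g$ and the $g_\alpha$. The image of $\1_{\{H\le4\eps^2\}}\lambda_\eps$ has bounded density and bounded support. By the Cauchy-Schwarz inequality, $\bar g$ and $\bar g_\alpha$ have $L^2$-norm at most $C\cN$. Multiply by a partition of unity on $\cM$ and apply \eqref{eq:VA}.

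(ii): In the variables $x'=x/\eps$, $v'=v/\eps$ the equation reads
\[
v'\cdot\nabla_{x'}g=\dv_{v'}(\eps^{-1}\nabla f\,g)+\eps\sum_\alpha\partial_{v'}^\alpha g_\alpha ,
\]
and $|\nabla f|\le C\eps$ on the support of $g$. For $r\in(0,1)$, let $n_r(x)$ be the mean of $n$ over the ball $B_{r\eps}(x)$. By \eqref{eq:VA}, $\|n-n_r\|\le Cr^{1/6}\cN$, where $\|\cdot\|$ is the norm of $L^2(\eps^{-m}dx)$.

If $\eps$ is bounded below, then $\|n_r\|\le Cr^{-d}\|g\|_{L^1(\lambda_\eps)}$ and we are done. For small $\eps$, positivity gives
\[
n_r(x)\le Cr^{-d}\eps^{-k}\int_{\cM\cap B_{C\eps}(\pi(x))}\bar n ,
\]
so that $\|n_r\|\le Cr^{-d}\|\bar n\|_{L^2(\cM)}$. Mollifying $\bar n$ at a scale $r'\in(0,1)$ and using (i), we get
\[
\|\bar n\|_{L^2(\cM)}\le C(r')^{1/6}\cN+C(r')^{-k/2}\|g\|_{L^1(\lambda_\eps)} .
\]
Choose $r=cs^6$ and $r'=c(sr^d)^6$.
\end{proof}

This controls $G$ wherever the noise is active.

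\begin{lemma}\label{lem:Nash}
Let $\eps\le2\sqrt h$ and $K\ge1$. Let $\chi$ be a cutoff with compact support in $\{\eps^2/4\le H\le4\eps^2\}\cap\{h_-<H<h_0\}$. Assume $|\cA\chi|\le\mu K$ and $|(\eps\partial_v)^\alpha\chi|\le K$ for $|\alpha|\le2$. Then, for $\theta\in(0,1)$,
\[
\int\frac{f+\delta}H\,\chi^2G^2\le\theta\int_{\supp\chi}G^2+C\Bigl(\frac{K(1+\mu/\eps)}{\theta\eta}\Bigr)^N\eps^{-d-m}.
\]
\end{lemma}

\begin{proof}
Put $g=\eps^{d+m}\chi G$ and $Q^2=\eps^{d+m}\int_{\supp\chi}G^2$. We have
\[
\|g\|_{L^1(\lambda_\eps)}\le C,\qquad\int(f+\delta)|\nabla_vg|^2d\lambda_\eps\le\frac{CK^2Q^2}\eta,\qquad\cN\le CK\Bigl(1+\frac\mu\eps\Bigr)Q .
\]
The first bound is Lemma~\ref{lem:Lyap}(iii). The second follows from \eqref{eq:energy} with $\Psi=\chi^2$. For the third, multiply \eqref{eq:FP} by $\chi$ and move $\chi$ inside the $v$-derivatives.

Mollifying $g(x,\cdot)$ at scale $r\eps$ gives, for each $x$,
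\[
\eps^{-d}\int g^2\,dv\le Cr^2\eps^{2-d}\int|\nabla_vg|^2\,dv+Cr^{-d}n(x)^2 .
\]
Multiply by $(f+\delta)/\eps^2$, which is bounded on the support of $g$, and integrate against $\eps^{-m}dx$. With Lemma~\ref{lem:twoscale}(ii),
\[
\int\frac{f+\delta}H\,g^2\,d\lambda_\eps\le CK^2Q^2\Bigl(\frac{r^2}\eta+r^{-d}s^2\Bigl(1+\frac\mu\eps\Bigr)^2\Bigr)+Cr^{-d}s^{-2N}.
\]
Choose first $r$ and then $s$, both polynomially small in the parameters, so that the first term is at most $\theta Q^2$.
\end{proof}

\subsection{The region of small noise}
Where $f\ll H$ the noise does not regularize. There, however, almost all energy is kinetic, so $H$ decays at rate $2\mu$. The volume $H^{(d+m)/2}$ of the shell then shrinks at rate $(d+m)\mu$, whereas the flow contracts volume only at rate $d\mu$. The relative density therefore decreases. The following proof combines this with Lemma~\ref{lem:Nash}.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
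Let $b=d/2+1/4$ and $\tilde H=H+2\mu\langle x,v\rangle$. We have $\cL_0H=-2\mu(H-f)\le0$. Since $\cD$ is bounded, $2|\langle x,\nabla f\rangle|\le h_0/4+Cf$. Hence, for small $\mu$,
\begin{equation}\label{eq:tildeH}
\mu^{-1}\cL_0\tilde H=2(H-f)-2\langle x,\nabla f\rangle-2\mu\langle x,v\rangle\ge-Cf
\end{equation}
on $\{h_0/4\le H\le h_0\}$. For $s\in[0,1]$ define
\[
A_s=\bigl\{H\ge(1-\tfrac s2)\eps^2,\ \tilde H\le(\tfrac12+\tfrac s4)h_0\bigr\},\qquad\Phi(s)=\int_{A_s}H^bG^2 .
\]
For small $\mu$ these sets are compact in $\{h_-<H<h_0\}$, so $\Phi$ is bounded. For $s<t$, take a cutoff $\chi_{s,t}=\psi_1(H)\psi_2(\tilde H)$ that equals one on $A_s$ and is supported in $A_t$. We choose $\psi_1$ non-decreasing and $\psi_2$ non-increasing, varying on the scales $(t-s)\eps^2$ and $(t-s)h_0$.

Let $\Psi=H^b\chi_{s,t}$. In $\cL_0\Psi$, the term containing $\psi_1'$ is non-positive, and the term containing $\psi_2'$ is bounded above by means of \eqref{eq:tildeH}. All second order terms of $\cL\Psi$ carry the factor $a_\delta$. Since $d-2b=-1/2$,
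\[
\mu^{-1}\cL\Psi+d\,\Psi\le-\frac12\Psi+\frac C{(t-s)^2}\,\frac{f+\delta}H\,H^b\,\1_{A_t}.
\]
The left-hand side of \eqref{eq:energy} is non-negative. Using the above with $t'=(s+t)/2$ in place of $t$, we obtain
\[
\Phi(s)\le\frac C{(t-s)^2}\int_{A_{t'}}\frac{f+\delta}H\,H^bG^2 .
\]

Let $\psi$ be a cutoff that equals one on $[1/2,2]$ and is supported in $[1/4,4]$, and put $\eps_j=2^j\eps$ for $j\ge0$. Apply Lemma~\ref{lem:Nash} at scale $\eps_j$ to $\chi_{t',t}\,\psi(H/\eps_j^2)$, with $K=C(t-s)^{-2}$ and $\theta=c(t-s)^2$. Multiply by $\eps_j^{2b}$ and sum over $j$. The supports have bounded overlap and $2b-d-m=1/2-m<0$, so
\[
\Phi(s)\le\frac12\Phi(t)+C\Bigl(\frac{1+\mu/\eps}{\eta(t-s)}\Bigr)^N\eps^{2b-d-m}.
\]
Iterating along $s_i=1-r^i$, where $r\in(0,1)$ satisfies $r^N>1/2$, gives
\[
\Phi(0)\le C\Bigl(\frac{1+\mu/\eps}\eta\Bigr)^N\eps^{2b-d-m}.
\]
As $A_0\supset\{\eps^2\le H\le h_0/4\}$, this proves the theorem for $\delta>0$.

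Finally let $\delta\to0$ and then $h_-\to0$. The paths converge locally uniformly in probability, and exit times from open sets are lower semicontinuous. By Fatou's lemma, the integral of a non-negative continuous function against the original occupation measure is at most the lower limit of its integrals against the regularized ones. The $L^2$-bound on a neighborhood of $S_\eps$ passes to the original process by duality.
\end{proof}

\section{Loss of memory}\label{sec:memory}

In this section $\eta$ is fixed and satisfies \eqref{eq:eta}.

\begin{theorem}\label{thm:memory}
For every compact set $K\subset\cO$,
\[
\lim_{\mu\to0}\ \sup_{\xi,\xi'\in K}\|\nu^{\mu,\eta}_\xi-\nu^{\mu,\eta}_{\xi'}\|_{\mathrm{TV}}=0 .
\]
\end{theorem}

The conditional expectation of a bounded function of $X_\infty$ is a bounded martingale, so it accumulates little variance on most shells. On such a shell it is nearly a first integral of $\cA$ that hardly depends on $v$. The next lemma shows that such functions are nearly constant, however small the shell. No ergodicity of the Hamiltonian flow is needed.

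\begin{lemma}\label{lem:rigid}
Let $h_1\in(0,h)$ and $\eps_j\to0$. Let $g_j:\{0<H<h_1\}\to[-1,1]$ be invariant under the flow of $\cA$ and weakly differentiable in $v$ on $\{f>0\}$. Assume that for every $R>1$
\[
\int_{\{1/R\le H/\eps_j^2\le R\}}\sqrt f\,|\nabla_vg_j|\,d\lambda_{\eps_j}\to0 .
\]
Then there is a constant $c_*$ such that, along a subsequence and for every $R$,
\[
\int_{\{H\le R\eps_j^2\}}|g_j-c_*|\,d\lambda_{\eps_j}\to0 .
\]
\end{lemma}

\begin{proof}
Write $\eps=\eps_j$. We use $\approx$ for a difference that tends to zero in $L^1(\{H\le R\eps^2\},\lambda_\eps)$ for every $R$.

Let $n_j(x)$ be the mean of $g_j(x,\cdot)$ over $B_\eps(0)$. The part of $\{H\le R\eps^2\}$ on which $f\le s\eps^2$ has $\lambda_\eps$-measure $O(s^{m/2})$. On the remaining part we use the Poincar\'e inequality on balls in $v$. This gives $g_j\approx n_j(x)$.

Let $x_t(x,v)$ be the position under the flow of $\cA$. This flow preserves $g_j$, $H$ and volume, so $n_j(x_t)\approx n_j(x)$. Fix $t>0$ so small that $\|D_vx_t-t\,\mathrm{Id}\|\le t/2$. Then $v\mapsto x_t(x,v)$ is a bi-Lipschitz bijection of $\R^d$, and $|x_t(x,0)-x|\le C\sqrt{f(x)}$. Changing variables, we find for every $R$
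\[
\eps^{-d-m}\iint_{\{f(x)\le R\eps^2,\ |x-x'|\le R\eps\}}|n_j(x)-n_j(x')|\,dx\,dx'\to0 .
\]
Hence $g_j\approx b_j\circ\pi$, where $b_j(y)$ is the mean of $n_j$ over $B_\eps(y)$.

Take a non-zero cutoff $\psi$ supported in $(1,4)$ and put $\chi=\psi(H/\eps^2)$. By Lemma~\ref{lem:twoscale}(i), the images of $\chi g_j\lambda_\eps$ and $\chi\lambda_\eps$ on $\cM$ have densities $\bar n_j$ and $\varrho_j$ that are bounded in $H^{1/6}$. Moreover $\varrho_j\asymp1$ and $\bar n_j-b_j\varrho_j\to0$ in $L^1(\cM)$. Thus $b_j\to b$ in $L^1(\cM)$ along a subsequence.

It remains to show that $b$ is constant. For a smooth tangent field $Z$ put $\phi_j=\eps^{-2}\chi\,\langle Z\circ\pi,v\rangle$. By \eqref{eq:tangent}, the functions $\cA\phi_j$ are uniformly bounded. Since $\int g_j\cA\phi_j\,d\lambda_\eps=0$, we get $\int(b\circ\pi)\cA\phi_j\,d\lambda_\eps\to0$. For smooth $\tilde b$, integration by parts and rescaling give
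\[
\int(\tilde b\circ\pi)\cA\phi_j\,d\lambda_\eps=-\int\langle\nabla\tilde b,D\pi\,v\rangle\phi_j\,d\lambda_\eps\to-\int_\cM\langle\nabla\tilde b,Z\rangle\varrho=\int_\cM\tilde b\,\dv(\varrho Z).
\]
Here $\varrho$ is a positive multiple of $\det^{-1/2}$ of the Hessian restricted to the normal space, and so is smooth and positive. The first and the last expression are bounded by $C\|\tilde b\|_{L^1}$, so the convergence extends to $\tilde b=b$. Therefore $\int_\cM b\,\dv(\varrho Z)=0$ for all $Z$. As $\cM$ is connected, $b$ is constant.
\end{proof}

\begin{proposition}\label{prop:memory}
Let $h_0\le h/2$. Consider regularized processes, indexed by $i$, for which $\mu$ and $h_-$ tend to zero. Let $\varphi_i:\R^d\to[-1,1]$ be continuous and $u_i(\xi)=\E_\xi[\varphi_i(X_{T'})]$. If $H(\xi_i)=H(\xi_i')=h_0$, then
\[
\limsup_{i\to\infty}|u_i(\xi_i)-u_i(\xi_i')|\le4h_0/h .
\]
\end{proposition}

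\begin{proof}
We may pass to subsequences freely. Let $G_i$ be the occupation density for the initial law that gives mass $1/2$ to each of $\xi_i$ and $\xi_i'$. The function $u_i$ solves $\cL u_i=0$ and is smooth by H\"ormander's theorem. It defines a martingale bounded by one, and $\cL u_i^2=\eta\mu\Gamma(u_i)$. Hence, for test functions $\Psi$,
\begin{equation}\label{eq:harmonic}
\eta\int\Gamma(u_i)\,dG_i\le1,\qquad\eta\int\Psi\,\Gamma(u_i)=\int u_i^2\,\mu^{-1}\cL^*\Psi .
\end{equation}
Below, $\Psi$ is always a fixed cutoff of $H/\eps^2$, so that $\mu^{-1}\cL\Psi$ and $\mu^{-1}\cL^*\Psi$ are bounded.

\emph{Step 1: the limit $i\to\infty$.} Let $\mathcal U=\{0<H<\eps_0^2\}$. By Theorem~\ref{thm:density}, \eqref{eq:energy} and \eqref{eq:harmonic}, the functions $G_i$, $u_i$, $\sqrt f\,\nabla_vG_i$ and $\sqrt f\,\nabla_vu_i$ are bounded in $L^2_{\mathrm{loc}}(\mathcal U)$. Localize $G_i$ or $u_i$ in $\{f>0\}$ and expand it in a Fourier series in $v$. The high modes are uniformly small, and each coefficient is bounded in $H^{1/6}_x$ by \eqref{eq:VA}. So we may assume that $G_i\to G$ and $u_i\to u$ almost everywhere and in $L^1_{\mathrm{loc}}(\mathcal U)$. The limits satisfy $\cA G=\cA u=0$ and are thus invariant under the flow of $\cA$.

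For $K\ge1$ let
\[
\Theta_K(t)=\log\frac{t+1}{t+e^{-K}}\in[0,K].
\]
Then $\Theta_K'\le0$ and $\Theta_K''\ge(\Theta_K')^2$. Put $G^\eps=\eps^{d+m}G$ and $A_{\eps,R}=\{1/R\le H/\eps^2\le R\}$. From \eqref{eq:harmonic}, \eqref{eq:renorm} and lower semicontinuity we obtain, for each $R$ and small $\eps$,
\begin{gather}
\int_{\mathcal U}G\,f|\nabla_vu|^2<\infty,\qquad\int_{A_{\eps,R}}f|\nabla_vu|^2\,d\lambda_\eps\le C_R,\label{eq:ubounds}\\
\int_{A_{\eps,R}}f|\nabla_v\Theta_K(G^\eps)|^2\,d\lambda_\eps\le C_RK.\label{eq:logbound}
\end{gather}
By Lemma~\ref{lem:Lyap}(i) and (iv), with probability at least $c$ the process hits $\{H=2\eps^2\}$ and then stays in $S_\eps$ for a time $c/\mu$. Together with Theorem~\ref{thm:density} this gives
\begin{equation}\label{eq:Gbounds}
\int_{S_\eps}G^\eps\,d\lambda_\eps\ge c,\qquad\int_{S_\eps}(G^\eps)^2\,d\lambda_\eps\le C .
\end{equation}

\emph{Step 2: $G$ is rarely small.} Let $\eps_j\to0$. By \eqref{eq:ubounds} we can let $K_j\to\infty$ so slowly that
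\begin{equation}\label{eq:slow}
e^{K_j}\int_{\{H\le\eps_j\}}G\,f|\nabla_vu|^2\to0 .
\end{equation}
By \eqref{eq:logbound}, Lemma~\ref{lem:rigid} applies to $g_j=\Theta_{K_j}(G^{\eps_j})/K_j$. By \eqref{eq:Gbounds}, $G^{\eps_j}\ge c$ on a subset of $S_{\eps_j}$ of $\lambda_{\eps_j}$-measure at least $c$. On this subset $g_j\le C/K_j$, so the limiting constant is zero. Where $G^{\eps_j}\le e^{-K_j}$, we have $g_j\ge1-K_j^{-1}\log2$. Consequently, for every $R$,
\[
\lambda_{\eps_j}\bigl(A_{\eps_j,R}\cap\{G^{\eps_j}\le e^{-K_j}\}\bigr)\to0 .
\]

\emph{Step 3: $u$ is nearly constant.} The $\lambda_{\eps_j}$-integral of $\sqrt f\,|\nabla_vu|$ over this exceptional set tends to zero, by \eqref{eq:ubounds} and the Cauchy-Schwarz inequality. Over the rest of $A_{\eps_j,R}$ it tends to zero by \eqref{eq:slow}. So Lemma~\ref{lem:rigid} applies to $g_j=u$. With \eqref{eq:Gbounds} we get $c_*\in[-1,1]$ such that
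\[
\lim_{j\to\infty}\lim_{i\to\infty}\int_{S_{\eps_j}}G_i\,|u_i-c_*|=\lim_{j\to\infty}\int_{S_{\eps_j}}G\,|u-c_*|=0 .
\]

Let $\tau$ be the hitting time of $\{H=2\eps_j^2\}$. Apply optional stopping to $u_i(X_t,V_t)$ at $(\tau+s/\mu)\wedge T'$ and average over $s\in[0,\theta]$. By Lemma~\ref{lem:Lyap}(i) and (iv),
\[
|u_i(\xi_i)-c_*|\le2(1+C\mu)\frac{h_0}h+C\theta+\frac2\theta\int_{S_{\eps_j}}G_i\,|u_i-c_*| ,
\]
and the same holds for $\xi_i'$. Let $i\to\infty$, $j\to\infty$ and $\theta\to0$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\Pi_\xi=\P_\xi(T=\infty,\ X_\infty\in\cdot)$. We first show that, for $h_0\le h/2$,
\begin{equation}\label{eq:level}
\limsup_{\mu\to0}\ \sup_{H(\xi)=H(\xi')=h_0}\|\Pi_\xi-\Pi_{\xi'}\|_{\mathrm{TV}}\le6h_0/h .
\end{equation}
Choose $\mu_i\to0$, points $\xi_i,\xi_i'$ and continuous test functions $\varphi_i$ along which the upper limit is attained. Fix $i$. On $\{T=\infty\}$, the energy is positive, has supremum less than $h$ and tends to zero. Hence, on this event, the exit position of the regularized process converges to $X_\infty$ in probability as first $\delta\to0$ and then $h_-\to0$. We can thus choose regularizations such that
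\[
\Bigl|u_i(\xi)-\int\varphi_i\,d\Pi_\xi\Bigr|\le\P_\xi(T<\infty)+\frac1i\qquad\text{for }\xi\in\{\xi_i,\xi_i'\}.
\]
Now \eqref{eq:level} follows from Proposition~\ref{prop:memory} and Lemma~\ref{lem:Lyap}(i).

Take $h_0<\min_KH$ and a point $\xi_0$ with $H(\xi_0)=h_0$. By \eqref{eq:level} and the strong Markov property at the hitting time of $\{H=h_0\}$, each $\Pi_\xi$ with $\xi\in K$ is within $6h_0/h+o(1)$ of a multiple of $\Pi_{\xi_0}$, uniformly in $\xi$. The masses of the $\Pi_\xi$ are bounded below by Lemma~\ref{lem:Lyap}(i). Normalize and let $h_0\to0$.
\end{proof}

\section{Selection of flat minima}\label{sec:flat}

For $y\in\cM$ let $\Omega(y)=(\Hess f(y))^{1/2}$, and let $\Omega^{-1}(y)$ be its pseudoinverse. Both are smooth on $\cM$, since the rank is constant. The frequencies are the positive eigenvalues of $\Omega$, and we call the corresponding eigenvectors \emph{normal modes}. The non-resonance condition is the following.

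\begin{enumerate}
\item[(R)] For almost every $y\in\cM$, there are no frequencies $\omega,\omega',\omega''$ at $y$, not necessarily distinct, with $\omega+\omega'=\omega''$.
\end{enumerate}

The set $\cP$ of \emph{Pareto critical points} consists of those $y\in\cM$ for which there is no $\zeta\in T_y\cM$ with $D^3f(y)[\zeta,b,b]<0$ for all normal modes $b$. By first order perturbation theory, such a $\zeta$ is a direction in which all positive eigenvalues decrease.

\begin{theorem}\label{thm:occupation}
Assume \textup{(R)}. For $\xi\in\cO$ and $\rho>0$ there is a $C$ such that, for all $\eta\le\eta_0\wedge\frac12$ and $\ell\ge2$,
\[
\limsup_{\mu\to0}\ \mu\,\E_\xi\int_0^T\1_{\{\mu^2\le H(X_t,V_t)\le e^\ell\mu^2,\ \dist(X_t,\cP)\ge\rho\}}\,dt\le C\bigl(\eta\ell+\log(1/\eta)\bigr).
\]
\end{theorem}

Without the condition on the distance, the same quantity lies between $c\ell$ and $C\ell$ for small $\mu$, by Lemma~\ref{lem:Lyap}. So Theorem~\ref{thm:occupation} implies Theorem~\ref{thm:intro2}(i).

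To control the limit point, we must exclude that the process leaves a saddle at the last moment. For this we use one more condition.

\begin{enumerate}
\item[(S)] The distinct frequencies $\omega_1<\dots<\omega_l$ have constant multiplicities on $\cM$. Put $U_I=\sum_iI_i\omega_i$ for $I\in[0,\infty)^l$, and let $\Delta$ be the simplex $\{\iota\in[0,1]^l:\sum_i\iota_i=1\}$. There is a closed set $B$ with $\partial\Delta\subset B\subset\Delta$, contained in the union of $\partial\Delta$ and countably many smooth hypersurfaces of $\Delta$, such that for $\iota\notin B$ every critical point of $U_\iota$ with positive semidefinite Hessian is a local minimizer of $U_\iota$.
\end{enumerate}

For $l=1$ we understand $B=\emptyset$. Recall that $\cP_*$ is the set of local minimizers of the functions $U_\iota$ with all $\iota_i>0$.

\begin{theorem}\label{thm:limit}
Assume \textup{(R)} and \textup{(S)}. Then, for all $\xi\in\cO$ and $\rho>0$,
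\[
\lim_{\eta\to0}\,\limsup_{\mu\to0}\ \P_\xi\bigl(T=\infty,\ \dist(X_\infty,\cP_*)\ge\rho\bigr)=0 .
\]
\end{theorem}

\begin{remark}
Condition (R) always holds for $m=1$. In higher codimension it allows hypersurfaces of resonances. Suppose that $f$ is analytic. Then the resonant points are the zeros of an analytic function on $\cM$, so (R) holds as soon as one point is non-resonant. If the multiplicities are constant, the weights that violate the last requirement in (S) form a subanalytic set. By stratification \cite{BM}, (S) then holds as soon as this set is Lebesgue null. This is the case, for instance, if $U_\iota$ is Morse or Morse-Bott for almost all $\iota$.
\end{remark}

\begin{remark}
Let $d\ge2$, and let $A$ be positive definite with simple smallest eigenvalue. Take $f(x)=\frac12(\langle x,Ax\rangle-1)^2$, modified far from the origin, with $h<1/2$ and $\Sigma=\sqrt f\,\mathrm{Id}$. Then $\cM$ is an ellipsoid and $\omega_1(y)=2|Ay|$. Condition (S) holds, and $\cP_*$ consists of the two ends of the longest axis. By Theorems~\ref{thm:memory} and~\ref{thm:limit} and the symmetry $\xi\mapsto-\xi$, each end is selected with probability $1/2$ in the iterated limit. This holds for every $\xi\in\cO$, even one close to either end.
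\end{remark}

\subsection{The averaged equation}
From now on we consider the original process, started at a fixed $\xi\in\cO$, with $\eta\le\eta_0\wedge\frac12$, and we assume (R). Near $\cM$ we use the coordinates $y=\pi(x)$ and $z=(x-y)/\mu$, and $v$ now denotes the velocity \emph{divided by $\mu$}. Split $v=p+v^\perp$ into its tangential and normal parts at $y$. Then $H/\mu^2=\sH+O(\mu)$, where
\[
\sH=\tfrac12\bigl(|\Omega z|^2+|v|^2\bigr).
\]
Define the total action and the tangential share of the energy by
\[
J=\tfrac12\bigl(\langle z,\Omega z\rangle+\langle v,\Omega^{-1}v\rangle\bigr),\qquad q=\frac{|p|^2}{2\sH}.
\]
Note that $J\asymp(1-q)\sH$. Under (S), let $P_i$ be the spectral projection for $\omega_i$, which is smooth. Define $I_i$ like $J$, with $P_i\Omega$ and $P_i\Omega^{-1}$ in place of $\Omega$ and $\Omega^{-1}$. Then $J=\sum_iI_i$ and $\sH=\frac12|p|^2+U_I(y)$.

Let $\sG=\sG_\eta$ be any vague limit point on $\{\sH>0\}$, as $\mu\to0$, of the occupation measures in these coordinates. By Lemma~\ref{lem:Lyap}(iii) and Theorem~\ref{thm:density}, such limit points exist and are absolutely continuous. Moreover, for Borel sets $A\subset\{r^2\le\sH\le4r^2\}$ with volume $|A|$,
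\begin{equation}\label{eq:limitbounds}
\sG(A)\le C\quad\text{for all }r>0,\qquad\sG(A)\le C\eta^{-N}\bigl(r^{-d-m}|A|\bigr)^{1/2}\quad\text{for }r\ge1 .
\end{equation}
In particular, for $r\ge1$ and $s\in(0,1)$,
\begin{equation}\label{eq:cusp}
\sG\bigl(r^2\le\sH\le4r^2,\ J\le s\sH\bigr)\le C\eta^{-N}s^{1/2}.
\end{equation}

The \emph{frozen flow} is $\dot z=v^\perp$, $\dot v^\perp=-\Omega^2z$, with $y$ and $p$ fixed. It is quasi-periodic, and a bar denotes the time average along it. It conserves the \emph{slow variables} $y,p,J,\sH$ and, under (S), $I$. Let $a_2(y,z)=\lim_{\mu\to0}\mu^{-2}a(y+\mu z)\asymp|z|^2\,\mathrm{Id}$, and put
\[
\cB\phi=\tfrac12\,\overline{a_2:\nabla_v^2\phi}.
\]

\begin{proposition}\label{prop:average}
Let $\phi$ be a smooth function of the slow variables that vanishes for $\sH$ outside a compact subset of $(0,\infty)$. Then
\begin{equation}\label{eq:averaged}
\int(\cK\phi+\eta\cB\phi)\,d\sG=0 .
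\end{equation}
Here $\cK$ is the first order operator determined by
\begin{gather*}
\cK y=p,\qquad\cK J=-J,\qquad\cK I_i=-I_i,\qquad\cK\sH=-(1+q)\sH,\\
\cK\langle Z,p\rangle=\langle D_pZ,p\rangle-\tfrac12\,\overline{D^3f(y)[Z,z,z]}-\langle Z,p\rangle
\end{gather*}
for tangent fields $Z$. Under \textup{(S)}, $\frac12\overline{D^3f(y)[Z,z,z]}=\langle Z,\nabla U_I\rangle$.
\end{proposition}

\begin{proof}
In the new coordinates, $\cL_0$ is the vector field
\[
\dot y=\mu p+O(\mu^2),\quad\dot z=v-\dot y/\mu,\quad\dot v=-\Omega^2z-\tfrac\mu2D^3f(y)[z,z,\cdot]-\mu v+O(\mu^2),
\]
and the second order part of $\cL$ is $\frac{\eta\mu}2(a_2+O(\mu)):\nabla_v^2$. All errors are locally uniform. For small $\mu$, Dynkin's formula gives $\int\cL\phi\,dG=0$ for every test function $\phi$ on $\{\sH>0\}$. Letting $\mu\to0$ shows that $\sG$ is invariant under the frozen flow. So integrands may be replaced by their time averages.

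Now let $\phi$ be as in the statement, evaluated before the limit with $H/\mu^2$ in place of $\sH$. We show that $\mu^{-1}\cL_0$, applied to each slow variable, converges locally uniformly to a function with the stated time average. Since the partial derivatives of $\phi$ are constant along the frozen flow, \eqref{eq:averaged} then follows from the chain rule.

Expanding the frozen motion in sines and cosines yields finitely many normal modes $b$, with frequencies $\omega_b$, such that
\begin{equation}\label{eq:modes}
\overline{z\otimes z}=\sum_bb\otimes b,\qquad\overline{v^\perp\otimes v^\perp}=\sum_b\omega_b^2\,b\otimes b,\qquad J=\sum_b\omega_b|b|^2 .
\end{equation}
Under (S), $I_i$ is the part of the last sum with $\omega_b=\omega_i$.

For $y$ the limit is $p$. For $H/\mu^2$ it is $-|v|^2$, with average $-(1+q)\sH$. For $\langle Z,p\rangle=\langle Z,v\rangle$ it is
\[
\langle D_pZ,v\rangle-\tfrac12D^3f[Z,z,z]-\langle Z,p\rangle ,
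\]
and $\overline v=p$. Under (S), we have $D^3f[Z,b,b]=2\omega_i\langle Z,\nabla\omega_i\rangle|b|^2$ if $\omega_b=\omega_i$, which gives the last claim.

It remains to treat the actions. Let $P$ be the normal projection in the case of $J$, and $P=P_i$ in the case of $I_i$. Put $A=P\Omega$ and $A'=P\Omega^{-1}$. As $A\dot y=0$, the terms of order one cancel exactly, and the limit is
\[
\tfrac12\langle z,(D_pA)z\rangle+\tfrac12\langle v,(D_pA')v\rangle-\tfrac12D^3f[z,z,A'v]-\langle v,A'v\rangle .
\]
The last term has average $-J$ or $-I_i$, respectively. The third term oscillates with frequencies $\pm\omega\pm\omega'\pm\omega''$. By (R) and the absolute continuity of $\sG$, its average vanishes $\sG$-almost everywhere.

If $Pb=0$ at $y$, then the non-negative functions $\langle b,A(\cdot)b\rangle$ and $\langle b,A'(\cdot)b\rangle$ vanish at $y$, and so do their derivatives. This applies in particular to $b=p$. By \eqref{eq:modes}, the first two terms therefore have average
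\[
\tfrac12\sum_{b:\,Pb=b}\bigl(\langle b,(D_pA)b\rangle+\omega_b^2\langle b,(D_pA')b\rangle\bigr).
\]
Differentiating $AA'=P$ and using $\langle b,(D_pP)b\rangle=0$ shows that each summand is zero.
\end{proof}

Terms containing $\cB$ will be estimated by the chain rule and the bounds $|a_2|\le CJ$, $|\nabla_vJ|^2+|\nabla_vI_i|^2\le CJ$ and $|\nabla_v\sH|^2\le2\sH$. The second $v$-derivatives of $J$, $I_i$ and $\sH$ are bounded.

\subsection{Decay of the tangential motion}

\begin{lemma}\label{lem:cooling}
For $\ell\ge2$,
\[
\int_{\{0\le\log\sH\le\ell\}}q\,d\sG\le C\bigl(\eta\ell+\log(1/\eta)\bigr).
\]
Under \textup{(S)}, the same bound holds with $|\nabla U_I|^2/\sH^2$ in place of $q$.
\end{lemma}

\begin{proof}
Let $\psi=\psi(\log\sH)$ be a cutoff that equals one on $[1,\ell]$, is supported in $[0,\ell+1]$, and has derivatives bounded independently of $\ell$. For $s\in(0,1/2)$ put $F=\log\sH-\log(J+s\sH)$. Then
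\[
|F|\le C\log(1/s),\qquad|\cB F|+J|\nabla_vF|^2\le C,\qquad\cK F=-q+q\,\frac{s\sH}{J+s\sH}.
\]
Apply \eqref{eq:averaged} to $\psi F$. The derivatives of $\psi$ are supported on a set of bounded mass, so
\[
\int\psi q\,d\sG\le C\log(1/s)+C\eta\ell+\int\psi\,\frac{s\sH}{J+s\sH}\,d\sG .
\]
Splitting at $J=\sqrt s\,\sH$ and using \eqref{eq:cusp}, we bound the last integral by $C\ell(s^{1/2}+\eta^{-N}s^{1/4})$. The choice $s=\eta^{4N+4}$ proves the first claim.

For the second, take $\phi=-\psi\,\langle\nabla U_I,p\rangle/\sH^2$. On its support,
\[
\cK\phi+\eta\cB\phi\ge\psi\bigl(|\nabla U_I|^2/\sH^2-Cq\bigr)-C\sH^{-1/2}.
\]
By \eqref{eq:limitbounds}, $\int_{\{\sH\ge1\}}\sH^{-1/2}d\sG\le C$. The claim follows from \eqref{eq:averaged}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occupation}]
Let $K=\{y\in\cM:\dist(y,\cP)\ge\rho/2\}$. The pairs $(y,b)$, with $b$ a unit normal mode at $y$, form a compact set. So the defining property of a direction $\zeta$ at $y\notin\cP$ persists near $y$ for any smooth tangent extension of $\zeta$. Summing such extensions with cutoffs gives a tangent field $Z$ with
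\[
D^3f(y)[Z,b,b]\le-\1_K(y)|b|^2
\]
for all $y\in\cM$ and all normal modes $b$. Let $\psi$ be as in the previous proof and $\phi=\psi\,\langle Z,p\rangle/\sH$. By \eqref{eq:modes} and $J/\sH\ge c(1-q)$, we have on the support of $\phi$
\[
\cK\phi+\eta\cB\phi\ge\psi\,(c\,\1_K-Cq)-C\sH^{-1/2}.
\]
Now \eqref{eq:averaged}, \eqref{eq:limitbounds} and Lemma~\ref{lem:cooling} yield
\[
\sG\bigl(y\in K,\ -1\le\log\sH\le\ell+1\bigr)\le C\bigl(\eta\ell+\log(1/\eta)\bigr).
\]
This set is compact and, for small $\mu$, contains the set in the theorem. As $\sG$ was an arbitrary vague limit point, the theorem follows.
\end{proof}

\subsection{The limit point}
We now also assume (S). On $\{J>0\}$, which has full $\sG$-measure, put
\[
\iota=I/J\in\Delta,\qquad w=p/\sqrt J,\qquad\cE=\sH/J=\tfrac12|w|^2+U_\iota(y).
\]
Let $\Phi_s$ be the flow on $T\cM\times\Delta$ of a particle with position $y$ and velocity $w$ in the potential $U_\iota$, with $\iota$ fixed. It conserves $\cE$. Denote its generator by $\cX$. By Proposition~\ref{prop:average}, smooth functions $F(y,w,\iota)$ satisfy
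\begin{equation}\label{eq:reduced}
\cK F=\sqrt J\,\cX F-\tfrac12\,w\cdot\nabla_wF .
\end{equation}
Moreover $|\cB F|+\sqrt J\,|\nabla_vF|\le C\|F\|_{C^2}$ on every fixed bounded range of $w$.

Take a sequence $\eta\to0$ with limit points $\sG=\sG_\eta$, and set
\[
\Lambda=\eta^{-1/2},\qquad\sm_\eta=\Lambda^{-1}\1_{\{\Lambda\le\log\sH\le2\Lambda\}}\,\sG_\eta .
\]
These measures have bounded mass. The window is long enough for the tangential motion to decay, since $\Lambda\gg\log(1/\eta)$. It is also so close to the end that the remaining noise has little effect, since $\eta\Lambda\to0$. The next two lemmas show that $\sm_\eta$ avoids exceptional weights and saddles.

\begin{lemma}\label{lem:weights}
Every weak limit point $\bar\sm$ of the $\iota$-marginals of $\sm_\eta$ satisfies $\bar\sm(B)=0$.
\end{lemma}

\begin{proof}
We may assume $l\ge2$. Put $\bar\Gamma(g)=\frac12\overline{\langle\nabla_vg,a_2\nabla_vg\rangle}$. For a function $g$ of $I$, the chain rule reads $\cB\Theta(g)=\Theta'(g)\cB g+\Theta''(g)\bar\Gamma(g)$.

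\emph{Step 1: the weights diffuse.} Along the frozen flow,
\[
\omega_i|P_iz|^2=I_i+r_i\cos(2\omega_it+\theta_i),\qquad\omega_i^{-1}|P_iv|^2=I_i-r_i\cos(2\omega_it+\theta_i),
\]
with $0\le r_i\le I_i$. The $\omega_i$ are distinct, so $\overline{|P_jz|^2|P_iv|^2}\asymp I_iI_j$ for all $i,j$. Hence, for functions $g$ of $I$,
\[
\bar\Gamma(g)\asymp J\sum_iI_i(\partial_ig)^2,\qquad\cB I_i\asymp J .
\]
Near a point of a face $\{\iota_i=0\}$ take $Y=\iota_i$, for which $\cB Y=\cB I_i/J+O(\sqrt{\iota_i})$. Near an interior point of $\Delta$ that lies on a hypersurface with defining function $g$, take $Y=g^2$. In this way $B$ is covered by countably many sets $\{Y=0,\ \chi=1\}$, where $\chi$ is a cutoff on $\Delta$ and
\[
Y\ge0,\qquad\cB Y\ge c_1>0,\qquad\bar\Gamma(Y)\le C_1Y\qquad\text{on }\supp\chi .
\]
It suffices to treat one such set.

\emph{Step 2: a barrier.} Let $\alpha=\min(c_1/C_1,1/4)$. The three inequalities give
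\[
(-\partial_t+\cB)\bigl(t^{-\alpha}e^{-Y/(C_1t)}\bigr)\le0\qquad\text{on }\supp\chi .
\]
Let $\psi_0$ be a cutoff that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$, and put
\[
\Xi(t,\iota)=\psi_0(t)\,\chi(\iota)\,t^{-\alpha}e^{-Y/(C_1t)} .
\]
The largest error caused by the cutoffs is a mixed term, bounded by a multiple of $t^{-\alpha-1}\sqrt Ye^{-Y/(C_1t)}$. Therefore
\[
(-\partial_t+\cB)\Xi\le Ct^{-\alpha-1/2}\,\1_{\{t\le1\}},
\]
and the right-hand side is integrable in $t$.

\emph{Step 3: testing with the barrier.} Fix $s\in(0,1/4)$. Let $\psi$ be a non-decreasing cutoff with $\psi(0)=0$, $\psi(4)=1$ and $\psi'>0$ on $[1/2,3]$. We use $t=s+\eta\log J$ as the time variable and apply \eqref{eq:averaged} to
\[
\phi=\psi(\Lambda^{-1}\log J)\;\Xi(t,\iota)\;\psi_0(\log\sH-2/\eta).
\]
On its support, $0\le\log J\le1/\eta$. By \eqref{eq:cusp}, the set
\[
\{0\le\log\sH\le2/\eta+1,\ J\le e^{-\Lambda/2}\sH\}
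\]
has mass at most $C\eta^{-N-1}e^{-\Lambda/4}\to0$. As $|\cK\phi+\eta\cB\phi|\le C_s$, we may discard it. On the rest of the support, the last factor of $\phi$ equals one and $|\log J-\log\sH|\le\Lambda/2$. So an interval of length $\Lambda$ in $\log J$ carries mass at most $C\Lambda$. Since $\cK\log J=-1$ and $\cK\iota=0$, we have there
\[
\cK\phi+\eta\cB\phi\le-\Lambda^{-1}\psi'\,\Xi+C\eta\,t^{-\alpha-1/2}+C_s\eta/\Lambda .
\]
Integrate and let $\eta\to0$. The second term contributes at most $C\int_0^1t^{-\alpha-1/2}dt$ in the limit, and the third contributes $O(1/\Lambda)$. On the support of $\psi'$ we have $t\to s$. Hence $\int\Xi(s,\cdot)\,d\bar\sm\le C$, with $C$ independent of $s$. It follows that $\bar\sm(Y=0,\ \chi=1)\le Cs^\alpha$, and we let $s\to0$.
\end{proof}

\begin{lemma}\label{lem:saddle}
Let $y_0$ be a critical point of $U_{\iota_0}$ at which the Hessian of $U_{\iota_0}$ has a negative eigenvalue. Then $(y_0,0,\iota_0)$ has a neighborhood $O'$ in $T\cM\times\Delta$ with $\sm_\eta((y,w,\iota)\in O')\to0$.
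\end{lemma}

\begin{proof}
Work in a chart of $T\cM$. The linearization $A$ of $\cX$ at $(y_0,0)$, for $\iota=\iota_0$, has a positive eigenvalue. Let $E^+$ be its unstable subspace and $E^-$ the complementary spectral subspace. Choose $\kappa>0$ and a scalar product for which these spaces are orthogonal, $\langle A\zeta,\zeta\rangle\ge3\kappa|\zeta|^2$ on $E^+$, and $\langle A\zeta,\zeta\rangle\le\kappa|\zeta|^2$ on $E^-$. Let $O$ be a bounded convex neighborhood of $(y_0,0,\iota_0)$ on which $\|D_{(y,w)}\cX-A\|\le\kappa$, and let $O'\Subset O$ be a smaller one.

Put $\tau=\log^2(1/\eta)$, and let $W_\tau$ be the set of points whose orbit stays in $O$ during $[0,\tau]$. For the difference $\zeta=\zeta^++\zeta^-$ of two such orbits with the same $\iota$, the quantity $Q=|\zeta^+|^2-|\zeta^-|^2$ satisfies $\dot Q\ge4\kappa Q$. Thus $W_\tau$ meets each translate of $E^+$ in a set of diameter at most $Ce^{-2\kappa\tau}$. By Fubini's theorem, applied at fixed $I$, the condition $(y,w,\iota)\in W_\tau$ defines a fraction at most $Ce^{-2\kappa\tau}$ of the volume of each shell. By \eqref{eq:limitbounds},
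\[
\sm_\eta(W_\tau)\le C\eta^{-N}e^{-\kappa\tau}\to0 .
\]

For the remaining points let $F=\chi(\cE)(|w|^2+|\nabla U_\iota|^2)$, where $\chi$ is a compactly supported cutoff with $\chi(\cE)=1$ on $O$. An orbit starting in $O'\setminus W_\tau$ travels a fixed distance inside $O$ before time $\tau$, with speed at most $C\sqrt F$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:leave}
\1_{O'\setminus W_\tau}\le C\tau\int_0^\tau F\circ\Phi_s\,ds .
\end{equation}
The function $F_\tau=\int_0^\tau(\tau-s)F\circ\Phi_s\,ds$ is supported in a fixed bounded range of $\cE$, on which $J\asymp\sH$. It satisfies
\[
\cX F_\tau=\int_0^\tau F\circ\Phi_s\,ds-\tau F,\qquad\|F_\tau\|_{C^2}\le Ce^{C\tau}.
\]
Let $\psi=\psi(\Lambda^{-1}\log\sH)$ be a cutoff that equals one on $[1,2]$ and is supported in $[1/2,3]$. Applying \eqref{eq:averaged} to $\psi J^{-1/2}F_\tau$ and using \eqref{eq:reduced} gives
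\[
\Bigl|\int\psi\,\cX F_\tau\,d\sG\Bigr|\le C\Lambda e^{C\tau-\Lambda/4}\to0 .
\]
Also $F\le C(q+|\nabla U_I|^2/\sH^2)$, so $\int\psi F\,d\sG\le C\log(1/\eta)$ by Lemma~\ref{lem:cooling}. With \eqref{eq:leave} we conclude that
\[
\sm_\eta(O'\setminus W_\tau)\le C\tau^2\log(1/\eta)/\Lambda\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We first show that, for every fixed $r\in(0,1)$ and every choice of the limit points $\sG_\eta$,
\begin{equation}\label{eq:goal}
\sG_\eta\bigl(r^2/4\le\sH\le4r^2,\ \dist(y,\cP_*)\ge\rho/3\bigr)\to0\qquad\text{as }\eta\to0 .
\end{equation}
We may pass to a subsequence along which the $\iota$-marginals of $\sm_\eta$ converge. Fix $\theta>0$. Since $B$ is closed, Lemma~\ref{lem:weights} gives a compact set $\Delta_0\subset\Delta\setminus B$ with $\limsup\sm_\eta(\iota\notin\Delta_0)\le\theta$.

\emph{Step 1: a Lyapunov function.} Let $\iota_0\in\Delta_0$, and let $y_0$ be a critical point of $U_{\iota_0}$ with positive semidefinite Hessian and value $c_0$. The set $K_0$ of all such critical points with value $c_0$ is compact. By (S) it consists of local minimizers, so $K_0\subset\cP_*$. On some neighborhood of $K_0$ we have $U_{\iota_0}\ge c_0$, with equality only on $K_0$.

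Hence there are an open set $O\supset K_0$ contained in $\{\dist(\cdot,K_0)<\rho/3\}$, a number $s>0$, and a cutoff $\chi$ equal to one near $\iota_0$, such that $U_\iota>c_0+2s$ on $\partial O$ for all $\iota\in\supp\chi$. Let $\psi$ be a non-increasing cutoff with $\psi(c_0+s)=1$ and $\psi(c_0+2s)=0$. Then
\[
1-\1_O(y)\,\chi(\iota)\,\psi(\cE)
\]
is smooth and vanishes near $(y_0,0,\iota_0)$.

The set of all such points $(y_0,0,\iota_0)$ is compact. So a finite product $F$ of these functions vanishes on a neighborhood of this set. It satisfies
\[
0\le F\le1,\qquad\cX F=0,\qquad w\cdot\nabla_wF\ge0 ,
\]
and therefore $\cK F\le0$ by \eqref{eq:reduced}. Moreover, $F=1$ if $\dist(y,\cP_*)\ge\rho/3$ or if $|w|$ is large. In particular, $F$ extends smoothly to $\{J=0,\ \sH>0\}$.

\emph{Step 2: $F$ is small in the window.} The set $\{w=0,\ \nabla U_\iota(y)=0,\ \iota\in\Delta_0\}$ is compact. By Step~1 and Lemma~\ref{lem:saddle}, it is covered by finitely many open sets, on each of which either $F=0$ or the mass of $\sm_\eta$ tends to zero. Outside these sets, and for $\iota\in\Delta_0$, we have $q+|\nabla U_I|^2/\sH^2\ge c$. By Lemma~\ref{lem:cooling}, this region has $\sm_\eta$-mass $O(\Lambda^{-1}\log(1/\eta))$. Hence
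\[
\limsup_{\eta\to0}\int F\,d\sm_\eta\le\theta .
\]

\emph{Step 3: $F$ stays small.} Choose a cutoff $\psi(\log\sH)$ as follows. It increases from zero to one on a fixed interval, with $\psi'\ge c$ where $r^2/4\le\sH\le4r^2$. It then equals one up to $\Lambda$, and decreases to zero on $[\Lambda,2\Lambda]$ with $|\psi'|+|\psi''|\le C/\Lambda$. We have $\cK(\psi F)\le-(1+q)\psi'F$ and $|\cB(\psi F)|\le C_\theta$. Thus \eqref{eq:averaged} gives
\[
\int_{\{r^2/4\le\sH\le4r^2\}}F\,d\sG_\eta\le C\int F\,d\sm_\eta+C_{\theta,r}\,\eta\Lambda ,
\]
with $C$ independent of $\theta$. Letting $\eta\to0$ and then $\theta\to0$ proves \eqref{eq:goal}.

\emph{Step 4: the process hardly moves afterwards.} For small $\mu$, on $\{T=\infty\}$ the energy $H$ hits the level $r^2\mu^2$. By Lemma~\ref{lem:Lyap}(ii), the path of $X$ after this time is longer than $\rho/3$ with probability at most $Cr/\rho$. By Lemma~\ref{lem:Lyap}(iv), $H$ leaves $(r^2\mu^2/2,2r^2\mu^2)$ within time $\theta/\mu$ with probability at most $C\theta$.

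If neither happens and $\dist(X_\infty,\cP_*)\ge\rho$, then the process spends time at least $\theta/\mu$ in the compact set in \eqref{eq:goal}. By Markov's inequality, this has probability at most $\theta^{-1}$ times the $G$-measure of that set. For each $\eta$, choose $\sG_\eta$ along a sequence $\mu\to0$ that attains the upper limit in the theorem. By \eqref{eq:goal},
\[
\limsup_{\eta\to0}\,\limsup_{\mu\to0}\ \P_\xi\bigl(T=\infty,\ \dist(X_\infty,\cP_*)\ge\rho\bigr)\le Cr/\rho+C\theta .
\]
Since $r$ and $\theta$ are arbitrary, the proof is complete.
\end{proof}

\end{document}
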